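# Minimax deconvolution of generic densities on a square under unknown small light-tailed errors

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In density deconvolution, one observes $Y_j=X_j+\varepsilon_j$, $j=1,\dots,n$, where all $X_j,\varepsilon_j$ are independent, the $X_j$ have the density $f$ and the errors $\varepsilon_j$ have the distribution $G$. The aim is to estimate $f$. The classical theory (Carroll & Hall (1988), Fan (1991)) takes $G$ as known. For normal errors and densities of smoothness $\beta$, it leads to a mean integrated squared error (MISE) of order $(\ln n)^{-\beta}$.

Since $G$ is rarely known, much work has gone into replacing it by other information. Examples are an additional sample of errors (Neumann (1997), Johannes (2009)), a known shape with unknown scale (Butucea & Matias (2005)), and symmetry (Delaigle & Hall (2016)).

Meister (2007) showed that compact support of $f$ serves the same purpose. It then suffices to know the Fourier transform $G^{ft}$ near zero, and the optimal rate is $(\ln n/\ln\ln n)^{-2\beta}$. He also suggested an application to images with a bounded domain and an imperfectly known blur. Building on his extrapolation method, Gassiat, Le Corff & Lehéricy (2022) obtained the same rate for multivariate signals with dependent components, assuming only that the error splits into two independent blocks. In their model, ignorance of $G$ does not affect the rate.

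In image processing, Lane & Bates (1987) proposed to use no structure of the blur at all. The complex zeros of a bivariate Fourier transform form a curve, which is expected to be irreducible, so that the zeros of the image can be separated from those of the blur. Uniqueness and stability have been studied in finite-dimensional blind deconvolution, see Li, Lee & Bresler (2017). We are not aware of any rate of convergence in the nonparametric problem when the error is unbounded and restricted by a tail condition only.

In the current paper, we determine the minimax rate for this problem in the plane. The density lives on a known square, has smoothness $\beta>2$, is positive up to the boundary, and satisfies an explicit condition on the edges. These requirements hold on an open dense set. The error is arbitrary, subject to $E\exp(|\varepsilon/\sigma|^\rho)\le2$ for some $\rho>1$ and a fixed, sufficiently small $\sigma$. We prove that the minimax MISE has the exact order
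$$(\ln n)^{-\beta(2-1/\rho)}.$$
Bounded errors correspond to $\rho=\infty$. A single estimator, which uses neither $\rho$ nor $\sigma$, attains all these rates.

Hence deconvolution is possible without knowing any value of $G^{ft}$, and without symmetry or independence within the error. For sub-Gaussian errors the rate is $(\ln n)^{-3\beta/2}$, faster than the classical rate for known normal errors and unbounded support. On the other hand, for every finite $\rho$, ignorance of $G$ costs a power of $\ln n$ compared with Meister's rate. Our lower bound holds in every dimension $d$, with the exponent $2\beta(1-1/(\rho d))$. The matching upper bound is proved for $d=2$ only. Its main tool is a lower bound for the Green function of the zero curve of $f^{ft}$.

## 2. Methodology

We write $|\cdot|$ for the maximum norm of real or complex vectors, $\|\cdot\|$ for the $L_2$-norm, and $G^{ft}(z)=\int e^{iz\cdot x}dG(x)$. The error distribution belongs to
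$$\mathcal G_{\rho,\sigma}:=\Big\{G\text{ probability measure}:\int\exp(|x/\sigma|^\rho)\,dG(x)\le2\Big\},\qquad 1<\rho<\infty, \tag{1}$$
or to the class $\mathcal G_{\infty,\sigma}$ of all distributions on $\{|x|\le\sigma\}$. Put $\rho'=\rho/(\rho-1)$, with $\rho'=1$ for $\rho=\infty$. By Young's inequality, $G^{ft}$ is entire and
$$|G^{ft}(z)|\le2\exp\big(\text{const.}\cdot|\sigma\operatorname{Im}z|^{\rho'}\big). \tag{2}$$

The target density is supported on $Q=[0,1]^2$, and $\|\cdot\|_\beta$ denotes the norm of the Sobolev space $H^\beta(Q)$, $\beta>2$. To the left and the right edge of $Q$ we attach the entire functions
$$A(t)=-it\int_0^1e^{ity}f(0,y)\,dy,\qquad B(t)=-it\int_0^1e^{ity}f(1,y)\,dy.$$
We define $\tilde A,\tilde B$ in the same way from $f(\cdot,0)$ and $f(\cdot,1)$. Let $\Lambda$ and $\tilde\Lambda$ be the sets of complex zeros of $A$ and $\tilde A$ other than $0$. The edge condition is
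$$\min\{|A'(\lambda)|,|B(\lambda)|\}\ge\kappa\quad\forall\lambda\in\Lambda,\qquad\min\{|\tilde A'(\mu)|,|\tilde B(\mu)|\}\ge\kappa\quad\forall\mu\in\tilde\Lambda. \tag{3}$$
So these zeros are simple, and the opposite edge does not share them. For $L,\kappa>0$, we consider
$$\mathcal F=\mathcal F_{\beta,L,\kappa}:=\big\{f\text{ density on }Q:\ \|f\|_\beta\le L,\ f\ge\kappa\text{ on }Q,\ (3)\text{ holds}\big\}, \tag{4}$$
which we assume to be non-empty. By the theorems of Rellich and Hurwitz, $\mathcal F$ is compact in $H^2(Q)$.

Whatever $G$ is, the characteristic function $f^{ft}G^{ft}$ of $Y_1$ vanishes at the zeros of $f^{ft}$. Following the idea of Lane & Bates (1987), we look for a density on whose zeros the empirical characteristic function $\hat\Psi_n(z)=n^{-1}\sum_j\exp(iz\cdot Y_j)$ is small. Let
$$\mathcal T_n=\{z\in\mathbb C^2:|\operatorname{Re}z|\le\ln n,\ |\operatorname{Im}z|\le\ln\ln n\},$$
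$$S_n(\varphi)=\sup\{|\hat\Psi_n(z)|:z\in\mathcal T_n,\ \varphi^{ft}(z)=0\},$$
with $\sup\emptyset=0$. Fix a dense sequence $(\varphi_j)$ in $\mathcal F$. Our estimator is
$$\hat f_n:=\text{the first }\varphi_j\text{ with }S_n(\varphi_j)\le\inf_kS_n(\varphi_k)+1/n. \tag{5}$$
It depends on $\mathcal F$, but on no property of $G$. We do not address its numerical computation.

## 3. Asymptotic properties

We study $\mathrm{MISE}_n(G,f):=E\|\hat f_n-f\|^2$. Part (a) of the following theorem is uniform over the whole class (1). Part (b) allows errors of any size.

**Theorem 1** *Let $\beta>2$ and $1<\rho\le\infty$.*

*(a) There is $\sigma_0=\sigma_0(\beta,L,\kappa)>0$ so that, for $\sigma\le\sigma_0$,*
$$\sup_{G\in\mathcal G_{\rho,\sigma}}\ \sup_{f\in\mathcal F}\mathrm{MISE}_n(G,f)=O\big((\ln n)^{-\beta(2-1/\rho)}\big).$$

*(b) Let $\sigma>0$ be arbitrary and fix $G\in\mathcal G_{\rho,\sigma}$. Assume there is no $\varphi\in\mathcal F$ such that $G^{ft}$ vanishes at all complex zeros of $\varphi^{ft}$. Then*
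$$\sup_{f\in\mathcal F}\mathrm{MISE}_n(G,f)=O\big((\ln n)^{-\beta(2-1/\rho)}\big).$$

Part (b) applies, with $\rho=2$, to every normal distribution, although the estimator does not know that the error is normal.

Some restriction is needed on both factors. If $\sigma$ is so large that $\mathcal F\subset\mathcal G_{\rho,\sigma}$, signal and error may be interchanged. Moreover, (3) cannot simply be dropped, however small $\sigma$ is. Indeed, let $u=k$ and $v=k(1+a\sin2\pi kx)$ on $[0,1/k]$, with small $a>0$, and let $P$ be uniform on $\{0,1/k,\dots,1-1/k\}$. Then $P*u$ and $P*v$ are different smooth positive densities on $[0,1]$, while $(P*u)*v=(P*v)*u$. Adding an independent uniform coordinate to the signal gives an example on $Q$. The next proposition shows that such densities are exceptional.

**Proposition 1** *Let $\beta>2$. Let $\mathcal O$ consist of the densities $f\in H^\beta(Q)$ which are positive on $Q$ and satisfy $f(0,0)f(1,1)\ne f(0,1)f(1,0)$, and for which $A'B$ has no zero in $\Lambda$ and $\tilde A'\tilde B$ has no zero in $\tilde\Lambda$. Then $\mathcal O$ is open and dense among the densities in $H^\beta(Q)$. Each $f\in\mathcal O$ has a neighborhood contained in some $\mathcal F_{\beta,L,\kappa}$.*

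For example, $f(x)\propto\exp(\theta x_1x_2)$ lies in $\mathcal O$ for every $\theta\neq0$. Here $A(t)\propto1-e^{it}$ and $B(t)\propto t(e^{\theta+it}-1)/(\theta+it)$.

For comparison, we record that the rate of Meister (2007) remains available in our setting when $G$ is known.

**Proposition 2** *Let $1<\rho\le\infty$ and $\sigma>0$. If $G$ is known, there is an estimator whose MISE is $O\big((\ln n/\ln\ln n)^{-2\beta}\big)$, uniformly over $f\in\mathcal F$ and $G\in\mathcal G_{\rho,\sigma}$.*

Now we turn to the lower bound. It is local in $f$, needs no edge condition, and holds in any dimension.

**Theorem 2** *Let $d\ge1$, $\beta>d/2$, $1<\rho\le\infty$ and $\sigma,\eta>0$. Let $f_0$ be a density on $[0,1]^d$ which is bounded away from zero on an open cube $Q_0$. Let $\mathcal H$ consist of the densities $f_0+h$ with $h\in C_c^\infty(Q_0)$ and $\|h\|_\beta+\|h\|_\infty\le\eta$. Then there is $c>0$ so that, for large $n$, every estimator $\tilde f_n$ based on $Y_1,\dots,Y_n$ satisfies*
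$$\sup_{G\in\mathcal G_{\rho,\sigma}}\ \sup_{f\in\mathcal H}E\|\tilde f_n-f\|^2\ge c\,(\ln n)^{-2\beta(1-1/(\rho d))}.$$

Suppose that $\mathcal F$ contains some $f_0$ with $\|f_0\|_\beta<L$ and $\min_Qf_0>\kappa$, which is true for large $L$ and small $\kappa$. Then $\mathcal H\subset\mathcal F$ for small $\eta$, since $h$ does not change the edges. For $\beta>2$, $1<\rho\le\infty$ and $\sigma\le\sigma_0$, the two theorems give
$$\inf_{\tilde f_n}\ \sup_{G\in\mathcal G_{\rho,\sigma}}\ \sup_{f\in\mathcal F}E\|\tilde f_n-f\|^2\asymp(\ln n)^{-\beta(2-1/\rho)}.$$

The exponent has a simple heuristic explanation. The error can hide all frequencies above $M\asymp(\ln n)^{1/\rho'}$. Below that level, the zero curve has about $M$ sheets, and each of them reveals about $\ln n$ numbers. Resolving $f$ up to frequency $N$ requires $N^2$ numbers. Hence $N^2\asymp M\ln n$, and the risk is $N^{-2\beta}$. We do not know whether Theorem 2 is sharp for $d\ge3$.

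## 4. Lemmas and Proofs

In Lemmas 1–5 we fix $f\in\mathcal F$. All constants there depend on $\beta,L,\kappa$ only, and $c,C$ may change from line to line. We write $z=(s,t)$, $w(t)=\max\{1,|e^{it}|\}$ and $F(s,t)=-st\,f^{ft}(s,t)$. For $\phi\in H^1[0,1]$, partial integration gives
$$\ell_t\phi:=-it\,\phi^{ft}(t)=\phi(0)-e^{it}\phi(1)+\int_0^1e^{ity}\phi'(y)\,dy,$$
so that $|\ell_t\phi|\le Cw(t)\|\phi\|_{H^1}$. Applying this in both variables, we get
$$F(s,t)=A(t)-e^{is}B(t)+F_1(s,t),\qquad F_1(s,t)=\ell_t\int_0^1e^{isx}\partial_1f(x,\cdot)\,dx. \tag{6}$$
As $\mathcal F$ is compact in $H^2(Q)$, the Riemann–Lebesgue lemma holds uniformly on $\mathcal F$. It gives
$$A(t)=f(0,0)-e^{it}f(0,1)+o(w(t)),\qquad|t|\to\infty, \tag{7}$$
and corresponding formulas for $B,\tilde A,\tilde B$. Its $H^1$-valued version shows that $F_1(s,t)\to0$ as $|\operatorname{Re}s|\to\infty$, uniformly in $f$, in $\operatorname{Re}t$, and in bounded imaginary parts.

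**Lemma 1** *There are $\delta\in(0,1)$ and $T,D_0\ge3$ with the following properties, which also hold with the coordinates interchanged.*

*(a) All zeros of $A$ and $B$ satisfy $|\operatorname{Im}t|\le T-3$. The discs of radius $2\delta$ around the points of $\Lambda\cup\{0\}$ are disjoint. The intervals $I_\lambda=[\operatorname{Re}\lambda,\operatorname{Re}\lambda+D_0]$, $\lambda\in\Lambda$, cover $\mathbb R$ with bounded overlap.*

*(b) For $\operatorname{Im}s>T-1$, the zeros of $f^{ft}(s,\cdot)$ are simple. They are given by holomorphic functions $\tau_\lambda(s)$, $\lambda\in\Lambda$, with $|\tau_\lambda(s)-\lambda|<\delta$ and $|\partial_tF(s,\tau_\lambda(s))|\ge c$. Moreover, $|F(s,t)|\ge cw(t)$ if $\operatorname{dist}(t,\Lambda\cup\{0\})\ge\delta$.*

**Proof of Lemma 1:** By (7), we have $|A|,|B|\ge cw$ outside a fixed horizontal strip. So the real translates of all these functions form a normal family, no limit of which vanishes identically. By Hurwitz's theorem, the number of zeros of $AB$ in a unit square is bounded, and for every $\delta'>0$,
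$$|A(t)|\ge c(\delta')w(t)\quad\text{at distance}\ge\delta'\text{ from the zeros of }A. \tag{8}$$
The same holds for $B$.

We have $|A'(0)|\ge\kappa$, and $A''$, $B'$ are bounded on horizontal strips. By (3), we may choose $\delta$ so that $|A'(t)-A'(\lambda)|\le\kappa/2$ on $|t-\lambda|\le4\delta$ for every zero $\lambda$ of $A$, and $|B(t)|\ge\kappa/2$ there if $\lambda\ne0$. In particular, the zeros of $A$ are more than $4\delta$ apart. By (7) and Rouché's theorem, $A$ has a zero close to each large solution of $e^{it}=f(0,0)/f(0,1)$. This proves (a) for large $T$ and $D_0$.

By (6) and the Cauchy–Schwarz inequality, $|F(s,t)-A(t)|\le C(\operatorname{Im}s)^{-1/2}w(t)$ for $\operatorname{Im}s\ge1$. For large $T$, (b) follows from (8), Rouché's theorem and Cauchy's estimate. The zero of $F(s,\cdot)$ near $0$ is $t=0$ itself. It is simple, and hence not a zero of $f^{ft}(s,\cdot)$. ■

Let $\Sigma$ be the normalization of the curve $\{f^{ft}=0\}\subset\mathbb C^2$. It is a Riemann surface without compact components, not yet known to be connected, and $(s,t):\Sigma\to\mathbb C^2$ is holomorphic and proper. We identify regular points of the curve with points of $\Sigma$.

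The graph $\{(s,\tau_\lambda(s)):\operatorname{Im}s>T-1\}$ is called *row* $\lambda$. Interchanging the coordinates gives the *columns* $\{(\tilde\tau_\mu(t),t):\operatorname{Im}t>T-1\}$ and the intervals $I_\mu$, $\mu\in\tilde\Lambda$. For real $\xi,\eta$, let $P_\lambda(\xi)$ be the point of row $\lambda$ with $s=\xi+iT$, and $\tilde P_\mu(\eta)$ the point of column $\mu$ with $t=\eta+iT$. The next lemma says that every row is joined to every column.

**Lemma 2** *There is $D\geq1$ with the following property. Let $\lambda\in\Lambda$, $\mu\in\tilde\Lambda$, $\xi\in I_\mu$, $\eta\in I_\lambda$, and let $u$ be harmonic on $V_{\lambda\mu}=\{z\in\Sigma:|z-(\mu,\lambda)|<D\}$. Then*
$$|u(P_\lambda(\xi))-u(\tilde P_\mu(\eta))|^2\le C\int_{V_{\lambda\mu}}|\nabla u|^2. \tag{9}$$
*If, in addition, $u\ge0$, then*
$$c\,u(P_\lambda(\xi))\le u(\tilde P_\mu(\eta))\le C\,u(P_\lambda(\xi)). \tag{10}$$

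**Proof of Lemma 2:** It suffices to join the two points by a chain of boundedly many points with the following property: any two consecutive points lie in the half-radius disc of a conformally embedded disc in $\Sigma$, which stays within bounded distance of $(\mu,\lambda)$. Then (9) follows from the interior gradient estimate, and (10) from Harnack's inequality. Such chains exist for moves of bounded length within a row, where $\operatorname{Im}s\ge T$, and likewise within a column. It remains to pass from the column to the row.

First let $|\mu|\ge D_1$, with a large constant $D_1$. Put $t_0=\operatorname{Re}\lambda+iT$ and $t_1=\lambda+\delta_1$, where the constant $\delta_1\in(0,\delta)$ is so small that $|A(t_1)/B(t_1)|\le e^{-T-1}$. Both points have distance at least $\delta_1$ from the zeros of $AB$, and only boundedly many zeros are nearby. Hence, for a small constant $\delta_2>0$, the two points are joined by a path of bounded length which keeps distance $2\delta_2$ from these zeros. By (8), we have $c\le|A|,|B|\le C$ in the $\delta_2$-neighborhood of the path.

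At $t_0$, (6) gives $\exp(i\tilde\tau_\mu(t_0))=A(t_0)/B(t_0)+o(1)$ as $D_1\to\infty$. Choose the branch of $\vartheta=-i\ln(A/B)$ with $|\vartheta(t_0)-\tilde\tau_\mu(t_0)|<1/2$, and continue it along the path. It stays within bounded distance of $\mu$.

On the circle $|s-\vartheta(t)|=1/2$, we have $|A(t)-e^{is}B(t)|\ge c>|F_1(s,t)|$ if $D_1$ is large. So $F(\cdot,t)$ has exactly one zero $s(t)$ inside the circle, and this zero is holomorphic in $t$. Its graphs over discs of radius $\delta_2$ centered on the path provide a chain which starts at $\tilde P_\mu(\operatorname{Re}\lambda)$. At its end, $\operatorname{Im}s(t_1)>T$ and $|t_1-\lambda|<\delta$. By Lemma 1(b), the end point lies on row $\lambda$.

The case $|\lambda|\ge D_1$ is symmetric. If $|\lambda|,|\mu|<D_1$, take $\lambda'\in\Lambda$ and $\mu'\in\tilde\Lambda$ with real parts in $[D_1,D_1+D_0]$. Then pass from column $\mu$ to row $\lambda'$, from there to column $\mu'$, and finally to row $\lambda$. ■

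We use standard potential theory on Riemann surfaces, see Constantinescu & Cornea (1963). Let $\Omega(a,b)=\{z\in\Sigma:|s|<a,|t|<b\}$ and $\Omega_R=\Omega(R,R)$. Such a set $\Omega$ is relatively compact and regular for the Dirichlet problem. Denote its harmonic measure at $x$ by $\omega_x$, and its symmetric Green function, with a logarithmic pole, by $g_\Omega$. We put $g_\Omega(x,y)=0$ unless $x,y$ lie in the same component of $\Omega$. For $u$ subharmonic near $\overline\Omega$, the Poisson–Jensen formula reads
$$\frac1{2\pi}\int g_\Omega(x,\cdot)\,\Delta u=\int u\,d\omega_x-u(x). \tag{11}$$

A compact set $K\subset\Omega$ carries an equilibrium measure, whose mass is the capacity $\operatorname{cap}(K,\Omega)$. Its Green potential has the Dirichlet integral $2\pi\operatorname{cap}(K,\Omega)$. The capacity is subadditive in $K$ and decreasing in $\Omega$. Every superharmonic $v\ge0$ on $\Omega$ dominates $\inf_Kv$ times the equilibrium potential. Hence,
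$$v(x)\ge\inf_Kv\cdot\operatorname{cap}(K,\Omega)\cdot\inf_{y\in K}g_\Omega(x,y). \tag{12}$$

Let $\gamma_a$ be the Green function of the plane disc $\{|s|<a\}$, so that $0\le\gamma_a(s,s_1)\le\ln(2a/|s-s_1|)$. Take $\Omega=\Omega(a,b)$, $|s_1|<a$ and $\operatorname{Im}s_1>T-1$. Applying (11) to $-\gamma_a(s,s_1)$ and using Lemma 1(b), we obtain
$$\sum_{\lambda\in\Lambda}g_\Omega\big(x,(s_1,\tau_\lambda(s_1))\big)=\gamma_a(s(x),s_1)-\int\gamma_a(s,s_1)\,d\omega_x\le\gamma_a(s(x),s_1). \tag{13}$$
The same holds for the columns. The following lemma is the key to the upper bound.

**Lemma 3** *There are $C_0\ge8$ and $c>0$ so that, for large $N$ and all $x,y\in\Sigma$ with $|x|,|y|\le N$,*
$$g_{\Omega_{C_0N}}(x,y)\ge c/N.$$
*In particular, $\Sigma$ is connected.*

**Proof of Lemma 3:** Put $a=4N$, $b=kN$, $\Omega=\Omega(a,b)$ and $\Omega'=\Omega(2a,2b)$. The constant $k\ge8$ is fixed in Step 2. Until then, $C$ does not depend on $k$, and $N$ is large in terms of $k$.

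*Step 1.* We show that $\omega_x\{|t|=b\}\le C/k$ for the harmonic measure of $\Omega$. By Lemma 1(b), the Laplacian of $|\operatorname{Im}s-T|$ on $\Sigma$ is the measure $2\,d\xi$ on the lines $P_\lambda(\mathbb R)$. Hence (11) yields
$$\sum_\lambda\int g_{\Omega'}(x,P_\lambda(\xi))\,d\xi\le\pi(2a+T)\le CN. \tag{14}$$

Cover the lines $\tilde P_\mu(\mathbb R)$ by the pieces $\tilde P_\mu(I_\lambda)$. If such a piece meets $\Omega$, then $V_{\lambda\mu}\subset\Omega'$. If also $x\notin V_{\lambda\mu}$, then $g_\Omega\le g_{\Omega'}$ and (10) give
$$\int_{I_\lambda}g_\Omega(x,\tilde P_\mu(\eta))\,d\eta\le C\int_{I_\mu}g_{\Omega'}(x,P_\lambda(\xi))\,d\xi.$$
Only boundedly many pairs have $x\in V_{\lambda\mu}$. For each of them, the left side is at most $C\ln b$, by the column version of (13). Summing and using (14), we get
$$\sum_\mu\int g_\Omega(x,\tilde P_\mu(\eta))\,d\eta\le CN.$$

Now (11), applied to $|\operatorname{Im}t-T|$, shows that $\int|\operatorname{Im}t|\,d\omega_x\le CN$. Since $|t|^2=\operatorname{Re}(t^2)+2(\operatorname{Im}t)^2$ and $\operatorname{Re}(t^2)$ is harmonic,
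$$b^2\,\omega_x\{|t|=b\}\le\int|t|^2d\omega_x\le N^2+CbN.$$
This is the claim.

*Step 2.* We show that the Green function is at least $c/N$ high up on most columns. Take $s_1=\xi+iT$, $|\xi|\le N$, in (13). As $|s(x)|\le a/4$ and $|s_1|\le a/2$, we have $\gamma_a(s(x),s_1)\ge\ln(3/2)>2/5$. The integrand in (13) vanishes on $\{|s|=a\}$, and $\int_{-N}^N\gamma_a(s,\xi+iT)\,d\xi\le CN$ for all $|s|\le a$. By Step 1 and Markov's inequality,
$$\sum_\lambda g_\Omega(x,P_\lambda(\xi))\ge1/5 \tag{15}$$
for all $\xi\in[-N,N]$ outside a set of measure $CN/k$.

There are $\asymp N$ indices $\mu$ with $I_\mu\subset[-N,N]$. Call such an index *good for $x$* if $|\mu-s(x)|\ge D$ and (15) holds for some $\xi\in I_\mu$. Fix $k$ so large that at least two thirds of these indices are good. Put $C_0=16k$ and $g=g_{\Omega_{C_0N}}$.

For good $\mu$, the function $u(t)=g(x,(\tilde\tau_\mu(t),t))$ is non-negative and harmonic on $\{\operatorname{Im}t>T-1,\ |t|<16b\}$. Only indices with $|\operatorname{Re}\lambda|\le b+1$ contribute to (15). Therefore, (10) gives $\int_{-2b}^{2b}u(\eta+iT)\,d\eta\ge c$.

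Consider the half-disc $\{|t-iT|<4b,\ \operatorname{Im}t>T\}$ and the circle $\mathcal C=\{|t-iT-2iN|=N\}$. By scaling, the Poisson kernel of the half-disc, seen from $\mathcal C$, is at least $c/N$ on $[-2b,2b]+iT$. Hence,
$$g\big(x,(\tilde\tau_\mu(t),t)\big)\ge c/N\qquad\text{for }t\in\mathcal C\text{ and }\mu\text{ good for }x. \tag{16}$$

*Step 3.* At least $cN$ indices $\mu$ are good for both $x$ and $y$. Lift the uniform probability measure on $\mathcal C$ to each of these columns. Let $\nu$ be the sum of the lifts, and $p=\int g(\cdot,z)\,d\nu(z)$.

By the column version of (13), $p(z)$ is at most the mean of $\gamma_{C_0N}(t(z),\cdot)$ over $\mathcal C$. Thus $p\le\ln(2C_0)$. The function $p$ is harmonic off the support of $\nu$ and vanishes on $\partial\Omega_{C_0N}$. So (16) and the maximum principle give $g(x,\cdot)\ge(c/N)\,p$. On the other hand, (16) for $y$ gives $p(y)\ge cN\cdot c/N$. The two inequalities prove the lemma. ■

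Next we bound from below the capacity of
$$K_M=\{P_\lambda(\xi):|\operatorname{Re}\lambda|\le M,\ |\xi|\le M\}.$$
The bound is uniform in the surrounding domain. It is related to the transience of doubly periodic surfaces found by Lyons & McKean (1984).

**Lemma 4** *There is $c_1>0$ so that $\operatorname{cap}(K_M,\Omega_R)\ge c_1M$ for large $M$ and all $R\ge8M$.*

**Proof of Lemma 4:** Let $p$ be the equilibrium potential, extended by zero outside $\Omega_R$. It equals $1$ on the arcs which form $K_M$. Let $\mathcal E$ be its Dirichlet integral, and $\mathcal E_\lambda$ the part on row $\lambda$. The rows are disjoint, so $\sum_\lambda\mathcal E_\lambda\le\mathcal E$.

For an interval $I$, let $p_{\lambda,I}$ be the mean of $p\circ P_\lambda$ over $I$. The trace and Poincaré inequalities on the square above $I+iT$ give
$$\int_I|p(P_\lambda(\xi))-p_{\lambda,I}|^2d\xi\le C|I|\,\mathcal E_\lambda. \tag{17}$$
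The same holds for the columns. For $2M\le r\le R/4$, write $a_\lambda(r)$ and $\tilde a_\mu(r)$ for the row and column means over $[-3r,3r]$.

If $|\operatorname{Re}\lambda|\le r\le\operatorname{Re}\mu\le2r$, then $p$ is harmonic on $V_{\lambda\mu}$. These sets have bounded overlap. We compare $a_\lambda(r)$ with $\tilde a_\mu(r)$ through the values of $p$ on $P_\lambda(I_\mu)$ and $\tilde P_\mu(I_\lambda)$. By (9) and (17), the sum over these pairs satisfies
$$\sum_{\lambda,\mu}|a_\lambda(r)-\tilde a_\mu(r)|^2\le Cr\mathcal E.$$
At least $cr$ indices $\mu$ occur. Choosing the best one, we find a number $a(r)$ with
$$\sum_{|\operatorname{Re}\lambda|\le r}|a_\lambda(r)-a(r)|^2\le C\mathcal E. \tag{18}$$

Let $r_j=2^jM$, $j=1,\dots,J$, where $R/8<r_J\le R/4$. Inequality (17) has three consequences:

- $|a_\lambda(r_j)-a_\lambda(r_{j+1})|^2\le C\mathcal E_\lambda$ for $j<J$;
- $|a_\lambda(r_1)-1|^2\le C\mathcal E_\lambda$ if $|\operatorname{Re}\lambda|\le M$;
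- $|a_\lambda(r_J)|^2\le C\mathcal E_\lambda$, because $p\circ P_\lambda$ vanishes for $|\xi|\ge R$.

Together with (18), they give
$$|a(r_j)-a(r_{j+1})|^2\le C\mathcal E/r_j,\qquad|a(r_1)-1|^2\le C\mathcal E/M,\qquad|a(r_J)|^2\le C\mathcal E/r_J.$$
Summing the square roots, we obtain $1\le C(\mathcal E/M)^{1/2}$. ■

The last lemma leads from the curve back to the density. It uses the interpolation series for functions of sine type, see Levin (1996).

**Lemma 5** *Let $f_1\in\mathcal F$ and $h=f_1-f$. Then, for large $N$,*
$$\|h\|^2\le CN^2\sup_{z\in\Sigma,\,|z|\le N}|h^{ft}(z)|^2+CN^{-2\beta}.$$

**Proof of Lemma 5:** Put $q=h^{ft}/f^{ft}$ and
$$\mathcal J=\sum_\lambda\int|h^{ft}(P_\lambda(\xi))|^2d\xi+\sum_\mu\int|h^{ft}(\tilde P_\mu(\eta))|^2d\eta.$$
We first show that $\|h\|^2\le C\mathcal J$. Fix $s$ with $\operatorname{Im}s=T$. By Lemma 1(b) and the Riemann–Lebesgue lemma, $h^{ft}/F=-q/(st)$ tends to zero as $|t|\to\infty$ outside the $\delta$-discs around $\Lambda\cup\{0\}$. The residue theorem, on large circles deformed to avoid these discs, gives
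$$\frac{q(s,0)-q(s,t)}{st}=\sum_{\lambda\in\Lambda}\frac{h^{ft}(s,\tau_\lambda(s))}{\partial_tF(s,\tau_\lambda(s))\,(t-\tau_\lambda(s))}. \tag{19}$$

Let $\phi$ belong to the Hardy space $H^2$ of $\{\operatorname{Im}t<T\}$. The mean value inequality on disjoint discs gives $\sum_\lambda|\phi(\tau_\lambda(s))|^2\le C\|\phi\|_{H^2}^2$. By duality and Cauchy's formula, the squared $L_2$-norm of (19) on the line $\operatorname{Im}t=T$ is at most $C\sum_\lambda|h^{ft}(s,\tau_\lambda(s))|^2$.

Let $\nu$ be the probability measure on $\mathbb R+iT$ with density proportional to $|s|^{-2}$. Integrating over $s$, and then interchanging the coordinates, we get
$$\iint\big(|q(s,t)-q(s,0)|^2+|q(s,t)-q(0,t)|^2\big)\,d\nu(s)\,d\nu(t)\le C\mathcal J.$$
Put $q_0=\int q(0,t)\,d\nu(t)$. The triangle inequality and Jensen's inequality give $\iint|q-q_0|^2d\nu\,d\nu\le C\mathcal J$. On these lines $|f^{ft}|\asymp|st|^{-1}$, so Parseval's identity yields $\|h-q_0f\|^2\le C\mathcal J$. Since $|q_0|=|\int_Q(h-q_0f)|$, we conclude that $\|h\|^2\le C\mathcal J$.

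The part of $\mathcal J$ with $|z|\le N$ is bounded by the first term in the lemma. For the remaining part, we use the mean value inequality on the same discs. It gives the bound
$$C\sup_{|y|\le T}\int_{|\xi|\ge N/2}|h^{ft}(\xi+iy)|^2d\xi\le CN^{-1/2}\|h\|_{1/4}^2\le CN^{-1/2}\|h\|^{2-1/(2\beta)},$$
where $\xi,y\in\mathbb R^2$. Here we have used that extension by zero is bounded from $H^{1/4}(Q)$ to $H^{1/4}(\mathbb R^2)$, and interpolation with $\|h\|_\beta\le2L$. If this term is the larger one in the bound for $\|h\|^2$, then $\|h\|\le CN^{-\beta}$. ■

**Proof of Theorem 1:** Constants may now depend on $\rho$ and $\sigma$ as well, and on $G$ in part (b). We first show that there are $c_2,C_2>0$ such that
$$\text{every }\varphi\in\mathcal F\text{ has a point }x_0\text{ with}\quad\varphi^{ft}(x_0)=0,\quad|x_0|\le C_2,\quad|G^{ft}(x_0)|\ge c_2. \tag{20}$$

In part (a), take $x_0=P_\lambda(0)$ with $0\in I_\lambda$. Then $C_2$ depends on $\beta,L,\kappa$ only. For every $\rho$, we have $E\exp|\varepsilon/\sigma|\le2e$. By Jensen's inequality,
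$$|G^{ft}(x_0)-1|\le E\exp(2C_2|\varepsilon|)-1\le(2e)^{2C_2\sigma}-1\le1/2$$
if $\sigma\le\sigma_0$ with $\sigma_0$ small.

In part (b), every $\varphi^{ft}$, $\varphi\in\mathcal F$, has a zero at which $G^{ft}\ne0$. By Hurwitz's theorem, the transforms of all densities close to $\varphi$ have a zero close to that point. So (20) follows from the compactness of $\mathcal F$.

Put $m=\ln n$ and $\Delta_n=\sup_{\mathcal T_n}|\hat\Psi_n-f^{ft}G^{ft}|$. By the mean value inequality, $\Delta_n^2$ is bounded by the integral of $|\hat\Psi_n-f^{ft}G^{ft}|^2$ over the $1$-neighborhood of $\mathcal T_n$. Using (2), we get
$$E\Delta_n^2\le Cn^{-1}m^2(\ln m)^2\exp\big(C(\ln m)^{\rho'}\big)=n^{-1+o(1)}.$$
The loss is bounded, so the event $\{\Delta_n>n^{-1/3}\}$ contributes $O(n^{-1/4})$ to the MISE. From now on, assume $\Delta_n\le n^{-1/3}$.

As $\mathcal T_n$ is compact, $S_n$ is upper semicontinuous on $\mathcal F$. Hence $S_n(\hat f_n)\le S_n(f)+1/n\le\Delta_n+1/n$. We apply the lemmas to the surface $\Sigma$ of $\hat f_n$, and put $h=f-\hat f_n$. On $\Sigma$ we have $h^{ft}=f^{ft}$. For large $n$, it follows that
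$$|h^{ft}G^{ft}|\le2\Delta_n+1/n\le e^{-m/4}\qquad\text{on }\Sigma\cap\mathcal T_n.$$

Let $M=(\theta m)^{1/\rho'}$ with a small constant $\theta\in(0,1/2)$. For large $n$, the set $K_M$ lies in $\mathcal T_n\cap\{|z|\le2M\}$. So it is the union of the compact sets
$$K'=\{z\in K_M:|G^{ft}(z)|\le e^{-m/8}\},\qquad K''=\{z\in K_M:|h^{ft}(z)|\le e^{-m/8}\}.$$

By (2), the function $v=CM^{\rho'}-\ln|G^{ft}|$ is non-negative on $\Omega_{2C_0M}$. It is superharmonic, since $\Sigma$ is connected and $G^{ft}(x_0)\ne0$. By (20), (12) and Lemma 3,
$$C\theta m\ge v(x_0)\ge\frac m8\cdot\operatorname{cap}(K',\Omega_{2C_0M})\cdot\frac cM.$$
For small $\theta$, this capacity is at most $c_1M/2$. Lemma 4, subadditivity and monotonicity then give
$$\operatorname{cap}(K'',\Omega_{C_0N})\ge c_1M/2\qquad\text{for all }N\ge2M.$$

Unless $h^{ft}$ vanishes identically on $\Sigma$, the function $CN-\ln|h^{ft}|$ is non-negative and superharmonic on $\Omega_{C_0N}$. We apply (12) and Lemma 3 once more. In either case,
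$$\ln|h^{ft}(z)|\le CN-c\,mM/N\qquad\text{for }z\in\Sigma,\ |z|\le N, \tag{21}$$
where $c$ and $C$ do not depend on $\theta$.

Choose $N=\theta_1(mM)^{1/2}$, with $\theta_1$ so small that the right side of (21) is at most $-N$. The requirement $N\ge2M$ holds for large $n$ if $\theta\le\theta_1^2/4$, because $M\le\theta m$. Lemma 5 now yields
$$\|h\|^2\le CN^2e^{-2N}+CN^{-2\beta}.$$
Since $N^2\asymp m^{1+1/\rho'}=m^{2-1/\rho}$, both parts follow. ■

**Proof of Proposition 1:** Let $f$ be positive and satisfy the corner condition. By (7) and Cauchy's estimate, the large zeros $\lambda$ of $A$ satisfy
$$A'(\lambda)=-if(0,0)+o(1),\qquad B(\lambda)=f(1,0)-f(1,1)f(0,0)/f(0,1)+o(1).$$
This is uniform in a small $H^\beta$-neighborhood of $f$, and the corresponding statement holds for $\tilde A,\tilde B$. In that neighborhood, (3) therefore holds with some $\kappa>0$ for all zeros outside a fixed closed disc. If $f\in\mathcal O$, Hurwitz's theorem takes care of the finitely many zeros in the disc. This proves openness and the last assertion.

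Positive densities which satisfy the corner condition are dense, so let $f$ be one of them. Choose a narrow bump $\chi\in C_c^\infty(0,1)$ whose Fourier transform has no zero in the disc. Add $\chi(x_2)\big(a(1-x_1)+bx_1\big)$ to $f$, with small real $a,b$. This leaves $\tilde A$ and $\tilde B$ unchanged.

The new points of $\Lambda$ in the disc solve $f(0,\cdot)^{ft}/\chi^{ft}=-a$. The left side is not constant, so they are simple for all but finitely many $a$. Given $a$, the new $B$ vanishes at none of them, for all but finitely many $b$. We repeat this in the other direction and normalize. ■

**Proof of Proposition 2:** Let $p$ run through the orthonormal product Legendre polynomials on $Q$ of degree at most $k$ in each variable. Their coefficients are bounded by $C^k$. Uniformly on $\mathcal G_{\rho,\sigma}$, the function $1/G^{ft}$ is holomorphic and bounded near zero.

Hence the polynomial $p^*=(1/G^{ft})(-i\nabla)p$ has coefficients bounded by $e^{Ck\ln k}$, and $Ep^*(Y_1)=\int pf$. Also, $E(1+|Y_1|)^{4k}\le e^{Ck\ln k}$. So the series estimator $\sum_pp\cdot n^{-1}\sum_jp^*(Y_j)$ on $Q$ has integrated variance at most $e^{Ck\ln k}/n$. Its squared bias is $O(k^{-2\beta})$, by Jackson's inequality. Take $k=\lfloor c\ln n/\ln\ln n\rfloor$ with small $c$. ■

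**Proof of Theorem 2:** Put $m=\ln n$. We construct $f_1=f_0+h\in\mathcal H$ and $G_0,G_1\in\mathcal G_{\rho,\sigma}$ with
$$\|h\|\ge cN^{-\beta},\qquad N\asymp m^{1-1/(\rho d)},\qquad\|f_0*G_0-f_1*G_1\|_{L_1}\le e^{-2m}. \tag{22}$$
This suffices. By the usual two-point argument, the larger of the two risks is at least $\frac14\|h\|^2(1-ne^{-2m})$. In Steps 1–4, we assume $\rho<\infty$.

*Step 1: a smooth error.* We use the following result of Gelfand & Shilov (1968, Ch. IV). The class of entire functions with $|\phi(x+iy)|\le C\exp(-c|x|^\rho+C|y|^\rho)$ for some $c,C>0$ is non-trivial, and the Fourier transform maps it onto the corresponding class for $\rho'$.

Pass from $\phi$ to $\phi(z)\overline{\phi(\bar z)}$, normalize, take a $d$-fold product and shrink its scale. We obtain a density $g$ with $\int\exp(|x/\sigma|^\rho)g(x)\,dx\le3/2$ and
$$|g^{ft}(\xi+iy)|\le C\exp\big(-a|\xi|^{\rho'}+b|y|^{\rho'}\big), \tag{23}$$
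where $a,b>0$, and $b$ is as small as we wish. Put $M=(C_1m)^{1/\rho'}$ and $R=4M$, with a constant $C_1$ which is large in terms of $a$ and $b$. Note that $M=o(m)$.

*Step 2: choice of $h$.* Let $D=\lceil8m\rceil$, and let $\mathcal P$ be the space of polynomials of total degree at most $D$. We equip it with the normalized $L_2$-norm $\|\cdot\|_R$ on the torus $|z_1|=\dots=|z_d|=R$. Let $\Pi$ denote Taylor truncation at degree $D$.

The operator $q\mapsto\Pi(f_0^{ft}q)$ on $\mathcal P$ is triangular with diagonal $f_0^{ft}(0)=1$. So it has determinant $1$, and its norm is at most $e^{dR}$. If $k$ of its singular values are smaller than $e^{-m}$, then $1\le e^{-mk}e^{dR\dim\mathcal P}$. Hence $k\le CMm^{d-1}$. Thus there is a subspace $\mathcal P_0\subset\mathcal P$ of codimension $k$, each element $p$ of which can be written as
$$p=\Pi(f_0^{ft}q),\qquad q\in\mathcal P,\quad\|q\|_R\le e^m\|p\|_R. \tag{24}$$

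Take a smooth bump $\psi$ supported in $(0,1)^d$. Consider the real span of those functions $\psi(Nx-j)$, $j\in\mathbb Z^d$, which are supported in $Q_0$. Its dimension is at least $cN^d$. Since the supports are disjoint, its elements satisfy $\|h\|_\infty\le CN^{d/2}\|h\|$ and $\|h\|_\beta\le CN^\beta\|h\|$. For non-integer $\beta$, the latter follows by interpolation.

We require that $\Pi h^{ft}\in\mathcal P_0$, and that all moments of $h$ up to order $J=\lceil8\cdot3^ddR\rceil$ vanish. These are $O(Mm^{d-1})$ real linear conditions. So they have a non-zero solution for some
$$N\asymp(Mm^{d-1})^{1/d}\asymp m^{1-1/(\rho d)}.$$
Normalize it by $\|h\|=cN^{-\beta}$ with small $c$. As $\int h=0$ and $\beta>d/2$, we have $f_1=f_0+h\in\mathcal H$ for large $n$.

*Step 3: approximate division.* Take $q$ from (24) for $p=\Pi h^{ft}$, and put $r=h^{ft}-f_0^{ft}q$. Then $q(0)=0$ and $\|r\|_R\le e^{2m}$ for large $n$. The Taylor series of $r$ has no terms of degree at most $D$. By the Cauchy–Schwarz inequality,
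$$|r(z)|\le Ce^{2m}D^{d/2}2^{-D}\le e^{-3m}\qquad\text{for }|z|\le R/2. \tag{25}$$

On the same polydisc, the moment conditions give $|h^{ft}|\le\sum_{j>J}(dR/2)^j/j!\le e^{-J}$. Hence $|f_0^{ft}q|\le2e^{-J}$ there. On the torus of radius $R/2$, the function $dR/2-\ln|f_0^{ft}|$ is non-negative. Its mean is at most $dR/2$, because $f_0^{ft}(0)=1$. The Poisson kernel of this torus at points $|z|\le M$ is at most $3^d$. As $\ln|q|$ is plurisubharmonic, we get
$$\ln|q(z)|\le\ln2-J+3^ddR/2\le-M\qquad\text{for }|z|\le M.$$
Since $q$ has degree at most $D$, it follows for all $z\in\mathbb C^d$ that
$$|q(z)|\le e^{-M}\max\{1,|z|/M\}^D\le e^{-M}\exp\big(9|z|^{\rho'}/C_1\big).$$

Define $U$ by $U^{ft}=q\,g^{ft}$. For large $C_1$, (23) gives
$$|U^{ft}(\xi+iy)|\le Ce^{-M}\exp\big(-a|\xi|^{\rho'}/2+2b|y|^{\rho'}\big). \tag{26}$$
Shifting the contour in the inversion formula and optimizing over $y$, we obtain
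$$|U(x)|\le Ce^{-M}\exp(-b'|x|^\rho), \tag{27}$$
where $b'\to\infty$ as $b\to0$. We choose $b$ in Step 1 so that $b'>(4/\sigma)^\rho$.

The function $h*g-f_0*U$ has the Fourier transform $r\,g^{ft}$. We use (25) on $|\xi|\le2M$, and (23), (26) elsewhere. For large $C_1$, this bounds the function by $CM^de^{-3m}$. It is also bounded by $C\exp(-c|x|^\rho)$. Splitting the integral at $|x|=m$, we get
$$\|h*g-f_0*U\|_{L_1}\le e^{-2m} \tag{28}$$
for large $n$. We replace $U$ by its real part. This preserves (27), (28) and $\int U=0$.

*Step 4: positivity.* Let $W(x)=C'e^{-M}\exp(-b'|x/2|^\rho)$. Since $f_1$ is a density on the unit cube, (27) gives $f_1*W\ge|U|$ for a large constant $C'$. So the functions
$$g_0=\frac{g+U+f_1*W}{1+\int W},\qquad g_1=\frac{g+f_0*W}{1+\int W}$$
are densities of distributions $G_0,G_1$. By the choice of $b'$, their integrals against $\exp(|x/\sigma|^\rho)$ are at most $3/2+O(e^{-M})$. Hence both lie in $\mathcal G_{\rho,\sigma}$ for large $n$. The terms $f_0*f_1*W$ cancel in
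$$f_1*g_1-f_0*g_0=\frac{h*g-f_0*U}{1+\int W},$$
so (28) proves (22).

*Step 5: $\rho=\infty$.* Let $J=\lceil3m\rceil$, and let $a\le\sigma$ be small compared with the side of $Q_0$. Let $G_0=G_1=G$ be the $J$-fold convolution of the uniform distribution on $[-a/J,a/J]^d$. With $N=2eJ/a$, we have $|G^{ft}(\xi)|\le e^{-J}$ whenever $|\xi_1|\ge N/2$.

Let $\psi$ be a fixed narrow bump, symmetric about the center $x^0$ of $Q_0$, and put
$$h(x)=cN^{-\beta}\sin\big(N(x_1-x_1^0)\big)\,(\psi*G)(x).$$
All derivatives of $\psi*G$ are bounded uniformly in $n$, and its integral is fixed. Hence $\|h\|\asymp N^{-\beta}$, $\int h=0$, and $f_0+h\in\mathcal H$ for small $c$.

For each sign, one of $|\xi_1|$ and $|\xi_1\pm N|$ is at least $N/2$. Parseval's identity therefore gives $\|h*G\|\le Ce^{-J}$. As $h*G$ has bounded support, (22) follows. ■
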